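\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ii}{\mathrm{i}}

\title{\LARGE \bf Submodularity in Consensus Systems of Arbitrary Order:\\ A Minimum-Phase Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study leader selection in noisy $m^{th}$ order consensus systems on undirected networks. Mackin and Patterson showed that, for $m=2,3,4$, the coherence of such a system gives rise to a non-decreasing submodular function of the leader set. We determine when this holds for every order. Among gains that can stabilize the system, monotonicity and submodularity each hold on all networks if and only if the polynomial formed from the gains has no zero in the open right half-plane. This minimum-phase condition is automatic for $m\le4$ and can fail for every $m\ge5$. Under the condition, all higher order diminishing returns inequalities hold as well, for every entry of the output covariance. If, in addition, some $k$ leaders stabilize the system with relative margin $\gamma$, an efficient algorithm finds $O(k\log(2k/(\gamma\varepsilon)))$ leaders whose coherence is at most $1+\varepsilon$ times that of the best $k$. For any fixed rational gains that can stabilize the system but violate the condition, it is NP-hard to decide whether a network has a stabilizing leader set of any size.
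\end{abstract}

\section{Introduction}
Higher order consensus algorithms let a group of vehicles hold a formation using measurements of position, velocity, acceleration, and further derivatives~\cite{RMC07}. Most vehicles measure these quantities only relative to their neighbors. A few, the \emph{leaders}, also have absolute measurements. When the vehicles are subject to noise, the choice of leaders determines the \emph{coherence} of the formation, that is, the total steady-state variance of the position errors. From order three onward, it also determines whether the formation is stable.

Mackin and Patterson~\cite{MP19} computed the coherence of second, third, and fourth order systems. For each of these orders they proved that an associated set function is non-decreasing and submodular, which gives a guarantee for greedy leader selection. Their proofs use a separate explicit Gramian for each order. Their guarantee has an additive term proportional to the coherence of the worst single leader, so it is finite only if every node stabilizes the system by itself. For $m\ge3$, fixed gains, and bounded leader weights, this fails in all large networks.

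We treat all orders and all \emph{feasible} gains $a_1,\dots,a_m$, meaning those that stabilize at least one network. Call the gains \emph{minimum phase} if $a_1+a_2s+\dots+a_ms^{m-1}$ has no zero with positive real part. Our main result, Theorem~\ref{main.thm}, says that coherence has diminishing returns over the stabilizing leader sets of every network exactly when the gains are minimum phase. The same condition characterizes monotonicity. It also yields diminishing returns of all orders for each entry of the covariance of any linear combination of position and its derivatives. Feasible gains are always minimum phase when $m\le4$, so this contains the submodularity theorems of~\cite{MP19}. For every $m\ge5$ both cases occur. On bipartite graphs, we show that diminishing returns hold for all feasible gains.

The same condition governs the complexity of leader selection. For minimum-phase gains, we remove the assumption on single leaders. If some $k$ leaders stabilize the system with relative margin $\gamma$, we efficiently find $O(k\log(2k/(\gamma\varepsilon)))$ leaders whose coherence is at most $1+\varepsilon$ times the optimum for $k$. For $m\ge3$, some extra leaders are necessary unless $\mathrm{P}=\mathrm{NP}$. For all other feasible rational gains, finding a stabilizing set is NP-hard even with no limit on its size.

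\subsubsection*{Related work}
In first order systems, diminishing returns were established for noise-free leaders in~\cite{CBP14} and for noise-corrupted leaders in~\cite{MP17}; see~\cite{DGS26} for a recent survey. An entrywise version for the inverse grounded Laplacian appears in~\cite{LPSYZ19}, together with the form of the greedy bound that we use. Spectral functions of principal submatrices of M-matrices are studied in~\cite{FG13}. That paper and~\cite{C26} give $3\times3$ matrices outside this class for which inverse traces lack diminishing returns, and~\cite{C26} extends the positive result by switching signs. We adapt both ideas to consensus dynamics.

For higher order agents, the squared $\mathcal H_2$ norm is known to be a sum of a rational function over the Laplacian eigenvalues~\cite{MM20}, and the loss of stability in large networks is analyzed in~\cite{TBS23}. Our stability test is a case of the Hermite--Biehler method for finding stabilizing gains~\cite{OK94}. Our variance formula is a form of Gaussian quadrature, which we derive from a Foster-type realization. These tools are classical. We use them to locate the poles of the rational function and to find the signs of its terms. We know of no earlier submodularity result for coherence of order five or more.

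Choosing nodes to move an extreme eigenvalue is studied in~\cite{SAPV15,CHBP18,WZLZ21}. Our stabilization step uses the barrier method of~\cite{BSS12}, restricted to a low eigenspace as in~\cite{KMST10}. One of our two hardness proofs adapts the vertex cover reductions of~\cite{LPSYZ19,WZLZ21}.

Section~\ref{model.sec} gives the model, and Section~\ref{stab.sec} analyzes stability and coherence for all orders. Section~\ref{sub.sec} contains the characterization and its algorithmic consequences. A fifth order example follows in Section~\ref{ex.sec}, and Section~\ref{concl.sec} concludes. The lemmas are proved in the appendix.

\section{System Model}\label{model.sec}
We use the model of~\cite{MP19}. A \emph{network} is a connected undirected graph on a set $V$ of $n$ nodes, with positive edge weights and a leader weight $\kappa_v>0$ for each node. Let $L$ be its Laplacian. For a leader set $S\subseteq V$, put
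\[
D_S=\sum_{v\in S}\kappa_ve_ve_v^T,\qquad Q_S=L+D_S .
\]
For $m\ge2$, the states $x_1,\dots,x_m\in\mathbb R^n$ evolve as
\[
\dot x_j=x_{j+1}\quad(j<m),\qquad \dot x_m=-\sum_{j=1}^ma_jQ_Sx_j+\mu,
\]
where the gains $a_j$ are real and $\mu$ is white noise with identity intensity. We call $S$ \emph{stabilizing} if the noiseless system is asymptotically stable.

For a stabilizing $S$ and $c\in\mathbb R^m$, let $\Sigma_c(S)$ be the steady-state covariance matrix of the output $\sum_jc_jx_j$. The coherence $H(S)$ is the trace of this matrix for the output $x_1$. We set $H(S)=\infty$ if $S$ is not stabilizing. For $1\le k\le n$, the $k$-leader selection problem is
\begin{equation}\label{prob.eq}
H^*=\min_{|S|\le k}H(S).
\end{equation}

We list eigenvalues in increasing order, write $\preceq$ for the semidefinite order, and write $S+v$ for $S\cup\{v\}$.

\section{Stability and Coherence in Systems of Arbitrary Order}\label{stab.sec}
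Define
\[
a(s)=\sum_{j=1}^ma_js^{j-1},\qquad p_\lambda(s)=s^m+\lambda a(s).
\]
In an orthonormal eigenbasis of $Q_S$, the system splits into independent scalar systems $p_\lambda(d/dt)\xi=\mu$, one for each eigenvalue $\lambda$. Hence $S$ is stabilizing if and only if the spectrum of $Q_S$ lies in
\[
\Lambda=\{\lambda>0: p_\lambda\text{ is Hurwitz}\}.
\]

\begin{definition}
The gains are \emph{feasible} if $\Lambda\ne\emptyset$. They are \emph{minimum phase} if $a(s)$ has no zero with positive real part. Zeros on the imaginary axis are allowed.
\end{definition}

\subsection{Stability Analysis}
Split the gains into the two polynomials
\[
\varphi(\omega)=a_{m-1}\omega^{m-2}-a_{m-3}\omega^{m-4}+\cdots,\qquad
\psi(\omega)=a_m\omega^{m-1}-a_{m-2}\omega^{m-3}+\cdots .
\]
Then
\begin{equation}\label{split.eq}
a(\ii\omega)=-\ii^m(\varphi+\ii\psi),\qquad
p_\lambda(\ii\omega)=-\ii^m(\lambda\varphi-\omega^m+\ii\lambda\psi).
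\end{equation}
The analysis rests on the fact that the zeros of $\lambda\psi$ do not move with $\lambda$. When $\psi$ has $m-1$ simple real zeros $\omega_1,\dots,\omega_{m-1}$, we write
\[
b_j=\psi'(\omega_j)\varphi(\omega_j),\qquad d_j=\psi'(\omega_j)\,\omega_j^m .
\]

\begin{theorem}\label{stab.thm}
Let the gains be feasible. Then they are positive, $\psi$ has $m-1$ simple real zeros, and
\begin{equation}\label{Lambda.eq}
\Lambda=\{\lambda>0: b_j\lambda>d_j\text{ for all }j\}.
\end{equation}
In particular, $\Lambda$ is an interval $(\alpha,\beta)$ with $0\le\alpha<\beta\le\infty$. Moreover:
\begin{enumerate}
\item[(a)] The gains are minimum phase if and only if all $b_j\ge0$, and this holds if and only if $\beta=\infty$.
\item[(b)] If $m\ge3$, then $\alpha>0$.
\item[(c)] If $m\le4$, the gains are minimum phase. For every $m\ge5$, there are feasible gains that are minimum phase and feasible gains that are not.
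\end{enumerate}
\end{theorem}

The proof uses the following lemma on the scalar systems.

\begin{lemma}\label{scalar.lem}
Suppose that $a_m>0$, that $\psi$ has $m-1$ simple real zeros, and that $\lambda>0$ satisfies $b_j\lambda>d_j$ for all $j$. Then $p_\lambda$ is Hurwitz. For a real polynomial $c(s)=\sum_{j=1}^mc_js^{j-1}$, the steady-state variance of $c(d/dt)\xi$ is
\begin{equation}\label{hc.eq}
h_c(\lambda)=\frac{c_m^2}{2a_m\lambda}+\sum_{j=1}^{m-1}\frac{|c(\ii\omega_j)|^2}{2\lambda(b_j\lambda-d_j)} .
\end{equation}
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{stab.thm}]
Let $q$ be a polynomial with $q(\ii\omega)=-\ii^m(A+\ii B)$, where $A$ and $B$ are real polynomials in $\omega$. Wherever $q(\ii\omega)\ne0$,
\begin{equation}\label{phase.eq}
\frac{AB'-A'B}{A^2+B^2}=\frac{d}{d\omega}\arg q(\ii\omega)=\sum_{z}\frac{-\operatorname{Re}z}{|\ii\omega-z|^2},
\end{equation}
where $z$ runs over the zeros of $q$ with multiplicity.

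Take $q=p_\lambda$ with $\lambda\in\Lambda$, so that $A=\lambda\varphi-\omega^m$ and $B=\lambda\psi$. A real monic Hurwitz polynomial has positive coefficients, so the gains are positive. By~(\ref{phase.eq}), the argument of $A+\ii B$ increases strictly, by $m\pi$ in total. Its limits at $\pm\infty$ are multiples of $\pi$ because $B/A\to0$. It therefore crosses exactly $m-1$ multiples of $\pi$, which gives $m-1$ distinct real zeros of $\psi$. At each of them $AB'>0$, that is, $b_j\lambda>d_j$. Lemma~\ref{scalar.lem} gives the reverse inclusion in~(\ref{Lambda.eq}).

(a) If the gains are minimum phase, then~(\ref{phase.eq}) with $q=a$, together with continuity, gives $\varphi\psi'-\varphi'\psi\ge0$ on $\mathbb R$. Evaluating at $\omega_j$ gives $b_j\ge0$. If all $b_j\ge0$, then $\beta=\infty$ by~(\ref{Lambda.eq}). If $\beta=\infty$, then $a=\lim_{\lambda\to\infty}p_\lambda/\lambda$ has no zero in the open right half-plane, by Hurwitz's theorem on limits of analytic functions.

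(b) The zeros of $\psi$ are symmetric about $0$. For $m\ge3$, the largest one is positive and has $\psi'(\omega_j)>0$. Thus $d_j>0$, and~(\ref{Lambda.eq}) excludes small $\lambda$.

(c) The polynomial $\psi'(\omega)\omega^m$ is even and vanishes at $0$. For $m\le4$, $\psi$ has at most one positive zero, so all $d_j\ge0$. Feasibility then forces all $b_j>0$.

For $m\ge5$, choose a monic $\psi$ with $m-1$ simple real zeros, symmetric about $0$. Its second largest zero is positive and has $d_j<0$. For $\eta>0$, let $\varphi$ be the polynomial of degree at most $m-2$ with $\varphi(\omega_j)=\omega_j^m+\eta/\psi'(\omega_j)$ for all $j$. By uniqueness of interpolation, $\varphi$ has the parity of $m$, so $\varphi$ and $\psi$ define a gain vector. Here $b_j=d_j+\eta$, so $1\in\Lambda$ by Lemma~\ref{scalar.lem}. By (a), these gains are minimum phase for large $\eta$ and are not for small $\eta$.
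\end{IEEEproof}

\subsection{Coherence Analysis}
\begin{theorem}\label{coh.thm}
For every $m\ge2$ and every stabilizing $S$, we have $\Sigma_c(S)=h_c(Q_S)$. In particular,
\begin{equation}\label{h.eq}
H(S)=\tr h(Q_S),\qquad h(\lambda)=\sum_{j=1}^{m-1}\frac1{2\lambda(b_j\lambda-d_j)} .
\end{equation}
\end{theorem}
\begin{IEEEproof}
By Theorem~\ref{stab.thm}, Lemma~\ref{scalar.lem} applies to every eigenvalue $\lambda$ of $Q_S$. The scalar systems are independent, so in the eigenbasis the covariance is diagonal with entries $h_c(\lambda)$. Taking $c(s)=1$ gives~(\ref{h.eq}).
\end{IEEEproof}

For $m=2,3,4$, formula~(\ref{h.eq}) reduces to the three expressions in~\cite{MP19}.

\section{Submodularity and Leader Selection}\label{sub.sec}
The set function considered in~\cite{MP19} is, up to a positive factor,
\[
f_m(\emptyset)=0,\qquad f_m(S)=C_m-H(S)\quad(S\ne\emptyset),\qquad C_m=2\max_{v\in V}H(\{v\}).
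\]
It is defined only if every single node is stabilizing. The all-ones vector shows that $\lambda_1(Q_{\{v\}})\le\kappa_v/n$, so for $m\ge3$ this requires $n<\min_v\kappa_v/\alpha$. We therefore state our results for $H$ on stabilizing sets, and then deduce the statement for $f_m$.

\subsection{Background}
\begin{definition}[\cite{NWF78}]
A function $f:2^V\to\mathbb R$ is \emph{non-decreasing} if $f(S+v)\ge f(S)$ for all $S$ and $v$. It is \emph{submodular} if $f(S+v)-f(S)\ge f(S+v+w)-f(S+w)$ for all $S$ and distinct $v,w\notin S$.
\end{definition}

By a \emph{Z-matrix} we mean a real symmetric matrix whose off-diagonal entries are non-positive. We use two standard facts~\cite{BP94}.
\begin{enumerate}
\item[(Z1)] The inverse of a positive definite Z-matrix is entrywise non-negative.
\item[(Z2)] A Z-matrix $N$ is positive semidefinite if and only if $Nz\ge0$ entrywise for some entrywise positive vector $z$.
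\end{enumerate}
In (Z2), one direction follows by taking the Perron vector of each irreducible block. The other follows because $\diag(z)N\diag(z)$ is diagonally dominant with non-negative diagonal.

\subsection{Submodularity Analysis}
\subsubsection{General Networks}
We now state the main result.

\begin{theorem}\label{main.thm}
For $m\ge2$ and feasible gains, the following are equivalent.
\begin{enumerate}
\item[(i)] The gains are minimum phase.
\item[(ii)] On every network, $H(S+v)\le H(S)$ whenever both sets are stabilizing.
\item[(iii)] On every network, and for distinct $v,w\notin S$,
\begin{equation}\label{dr.eq}
H(S)-H(S+v)-H(S+w)+H(S+v+w)\ge0
\end{equation}
whenever all four sets are stabilizing.
\item[(iv)] On every network, all supersets of a stabilizing set $S$ are stabilizing, and the matrix
\begin{equation}\label{alt.eq}
\sum_{X\subseteq T}(-1)^{|X|}\,\Sigma_c(S\cup X)
\end{equation}
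is entrywise non-negative for all $c\in\mathbb R^m$ and $T\subseteq V\setminus S$.
\end{enumerate}
Under these conditions, $f_m$ is non-decreasing and submodular on every network on which it is defined.
\end{theorem}

To prove that (i) is necessary, we need networks whose spectra fit in $\Lambda$, however short this interval is. The next lemma supplies them.

\begin{lemma}\label{embed.lem}
Let $M$ be a Z-matrix indexed by $V_0$ with row sums $\sigma_v>0$. Let $\nu>0$ and weights $\kappa_v>0$, $v\in V_0$, be given. For every integer $J>\max_v\sigma_v/\nu$, there is a graph on $V_0\cup P$ with positive edge and leader weights, connected if $M$ is irreducible, with the following properties. The set $P$ consists of $J$ pendant nodes at each $v\in V_0$, attached by edges of weight $\sigma_v/J$. For every $X\subseteq V_0$, the matrix $Q_{P\cup X}$ is orthogonally similar to
\[
\begin{bmatrix}M+D_X&-J^{-1/2}\diag(\sigma)\\-J^{-1/2}\diag(\sigma)&\nu I\end{bmatrix}\oplus\nu I_{(J-1)|V_0|}.
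\]
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{main.thm}]
\emph{(i) implies (iv).} Let $S$ be stabilizing and put $Q(t)=Q_S+\diag(t)$ for $t\in[0,\infty)^V$. The spectrum of $Q(t)$ lies in $(\alpha,\infty)=\Lambda$, so supersets of $S$ are stabilizing.

By Theorem~\ref{stab.thm}, each $j$ satisfies either $b_j=0>d_j$, or $b_j>0$ and $d_j/b_j\le\alpha$. Hence $h_c$ is a non-negative combination of products of functions $(\lambda-\theta)^{-1}$ with $\theta\le\alpha$. For such $\theta$, let $R^\theta=(Q(t)-\theta I)^{-1}$. Let $\mathcal C$ be the set of functions of $t$ that are polynomials with non-negative coefficients in the entries of the matrices $R^\theta$. Every entry of $h_c(Q(t))$ belongs to $\mathcal C$, and every member of $\mathcal C$ is non-negative by (Z1). Since
\[
-\frac{\partial}{\partial t_v}R^\theta_{xy}=R^\theta_{xv}R^\theta_{vy},
\]
each operator $-\partial/\partial t_v$ maps $\mathcal C$ into itself. Therefore $\prod_{v\in T}(-\partial/\partial t_v)\,h_c(Q(t))$ is entrywise non-negative. Its integral over the box $\prod_{v\in T}[0,\kappa_v]$, with the other coordinates equal to $0$, is~(\ref{alt.eq}).

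\emph{(iv) implies (ii) and (iii).} Take traces in~(\ref{alt.eq}) with $|T|=1$ and $|T|=2$.

\emph{Each of (ii) and (iii) implies (i).} Suppose that (i) fails, so $\beta<\infty$. All terms of $h$ are positive on $\Lambda$, and at least one has a simple pole at $\beta$. Thus $h(\lambda)=K/(\beta-\lambda)+O(1)$ as $\lambda\uparrow\beta$, with $K>0$. For $X\subseteq\{1,2\}$, let
\[
\Gamma_X=\begin{bmatrix}11&9&4\\9&11&4\\4&4&2\end{bmatrix}-\sum_{v\in X}e_ve_v^T .
\]
The leading principal minors of $\Gamma_{\{1,2\}}$ are $10,19,6$, so all four matrices are positive definite. Their cofactors give
\begin{equation}\label{traces.eq}
\tr\Gamma_\emptyset^{-1}=\frac{13}4,\qquad
\tr\Gamma_{\{1\}}^{-1}=\tr\Gamma_{\{2\}}^{-1}=\frac{39}{10},\qquad
\tr\Gamma_{\{1,2\}}^{-1}=\frac92 .
\end{equation}
These values increase with $X$, and $13/4-2(39/10)+9/2=-1/20$.

Let $M=\beta I-\eta\Gamma_\emptyset$ and $\kappa_v=\eta$, so that $M+D_X=\beta I-\eta\Gamma_X$. For small $\eta>0$, $M$ is an irreducible Z-matrix with positive row sums, each $M+D_X$ has its spectrum in $\Lambda$, and
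\[
\tr h(M+D_X)=\frac K\eta\tr\Gamma_X^{-1}+O(1).
\]
Fix $\eta$ so small that this function of $X$ strictly violates the inequalities in both (ii) and (iii). Apply Lemma~\ref{embed.lem} with any $\nu\in\Lambda$. For large $J$ the four sets $P\cup X$ are stabilizing, and
\[
H(P\cup X)=\tr h(M+D_X)+3Jh(\nu)+o(1)\qquad(J\to\infty).
\]
The middle term does not depend on $X$, so (ii) and (iii) both fail.

Finally, assume (i) and suppose that $f_m$ is defined. For $S\ne\emptyset$, the inequalities required of $f_m$ are (ii) and (iii). For $S=\emptyset$, they follow from $C_m\ge H(\{v\})+H(\{w\})$ and $H\ge0$.
\end{IEEEproof}

\subsubsection{Bipartite Networks}
The counterexample above contains a triangle. Some odd cycle is needed to violate~(\ref{dr.eq}).

\begin{theorem}\label{bip.thm}
On a bipartite network, for every $m\ge2$ and all feasible gains, inequality~(\ref{dr.eq}) holds whenever its four sets are stabilizing.
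\end{theorem}
\begin{IEEEproof}
Let $Q=Q_S+t_ve_ve_v^T+t_we_we_w^T$ with $(t_v,t_w)\in[0,\kappa_v]\times[0,\kappa_w]$. Since $Q_S\preceq Q\preceq Q_{S+v+w}$, the spectrum of $Q$ lies in $\Lambda$. It suffices to show that the mixed derivative of $\tr h(Q)$ is non-negative.

A term of $h$ with $b_j<0$ is a positive multiple of $1/\lambda+1/(\theta-\lambda)$, where $\theta=d_j/b_j\ge\beta$. The function $1/\lambda$ and the terms with $b_j\ge0$ are handled as in the proof of Theorem~\ref{main.thm}. For $R=(\theta I-Q)^{-1}$, we have
\[
\frac{\partial^2}{\partial t_v\,\partial t_w}\tr R=2R_{vw}(R^2)_{vw}.
\]
Let $\Xi$ be diagonal, with entries $1$ on one side of the bipartition and $-1$ on the other. Then $\Xi(\theta I-Q)\Xi$ is a positive definite Z-matrix. By (Z1), $\Xi R\Xi$ and its square $\Xi R^2\Xi$ are entrywise non-negative. The product of their $(v,w)$ entries is $R_{vw}(R^2)_{vw}$.
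\end{IEEEproof}

\subsection{Performance of the Greedy Algorithm}
A \emph{greedy step} replaces $S$ by a set $S+v$ of least coherence.

\begin{theorem}\label{greedy.thm}
Let $m\ge2$, let the gains be feasible and minimum phase, and let $H^*<\infty$. If $S_t$ is obtained from a stabilizing set $S_0$ by $t$ greedy steps, then
\[
H(S_t)-H^*\le(1-1/k)^t\,\big(H(S_0)-H^*\big).
\]
In particular, if at least one single node is stabilizing, then $k$ greedy steps from the empty set give a set $S^g$ with
\begin{equation}\label{greedy.eq}
H(S^g)\le H^*+(1-1/k)^{k-1}\Big(\min_vH(\{v\})-H^*\Big).
\end{equation}
\end{theorem}
\begin{IEEEproof}
We follow~\cite{NWF78,LPSYZ19}. Let $S^*$ attain~(\ref{prob.eq}). By Theorem~\ref{main.thm},
\[
H(S_t)-H^*\le H(S_t)-H(S_t\cup S^*)\le\sum_{v\in S^*}\big(H(S_t)-H(S_t+v)\big)\le k\big(H(S_t)-H(S_{t+1})\big).
\]
Rearranging and iterating gives the first claim. For the second, let $S_0$ be the best single node.
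\end{IEEEproof}

The bound of~\cite{MP19} for $m\le4$ is $H^*+(2\max_vH(\{v\})-H^*)/e$. It follows from~(\ref{greedy.eq}), because $(1-1/k)^{k-1}\le1/2<2/e$ for $k\ge2$, and the greedy choice is optimal for $k=1$.

If no single node is stabilizing, all first steps have infinite coherence and the greedy rule cannot distinguish them. The next theorem covers this case too, with a multiplicative guarantee. When $H^*<\infty$, define
\[
\lambda^*=\max_{|T|\le k}\lambda_1(Q_T),\qquad \gamma=1-\alpha/\lambda^*\in(0,1].
\]
Thus $\gamma$ is the best relative stability margin that $k$ leaders can achieve.

\begin{theorem}\label{bicrit.thm}
Fix $m\ge2$ and feasible minimum-phase gains. There is a deterministic algorithm that, given a network, a budget $k$ with $H^*<\infty$, and $\varepsilon\in(0,1]$, returns a set $S$ with
\[
H(S)\le(1+\varepsilon)H^*,\qquad
|S|\le96k\Big\lceil7\ln\frac4\gamma\Big\rceil+\Big\lceil k\ln\frac{16k}\varepsilon\Big\rceil .
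\]
It is not given $\gamma$. The number of arithmetic operations and symmetric eigendecompositions that it uses is polynomial in $n$ and $\log\big(2\lambda_1(Q_V)/(\gamma\lambda^*)\big)$.
\end{theorem}

The algorithm first stabilizes the system by repeated use of the following lemma, and then takes greedy steps.

\begin{lemma}\label{barrier.lem}
Let $N\succeq0$ be a Z-matrix, and let a set of candidate indices with weights $\kappa_v>0$ be given. Suppose that $N+D_T\succeq I$ for some unknown set $T$ of at most $k$ candidates. With one eigendecomposition and polynomially many arithmetic operations, one can find a set $X$ of at most $96k$ candidates with $N+D_X\succeq I/7$. If no such $T$ exists, the procedure either finds such an $X$ or reports failure.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{bicrit.thm}]
A \emph{trial} with target $\tau>\alpha$ starts from $S=\emptyset$ and $\eta=\tau$, and maintains $Q_S\succeq(\tau-\eta)I$. In each round, it applies Lemma~\ref{barrier.lem} to
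\[
N=I+(Q_S-\tau I)/\eta,
\]
with candidates $V\setminus S$ and weights $\kappa_v/\eta$. It then replaces $S$ by $S\cup X$ and $\eta$ by $6\eta/7$, which preserves the invariant. The trial succeeds if it completes $\lceil7\ln(2\tau/(\tau-\alpha))\rceil$ rounds without failure. In that case $\eta\le(\tau-\alpha)/2$, so $\lambda_1(Q_S)-\alpha\ge(\tau-\alpha)/2$.

A trial with $\tau\le\lambda^*$ succeeds. Indeed, if $T$ attains $\lambda^*$, then $Q_{S\cup T}\succeq\tau I$, so $T\setminus S$ satisfies the hypothesis of the lemma in every round.

Try $\tau=\alpha+2^{-i}(\lambda_1(Q_V)-\alpha)$ for $i=0,1,\dots$, and let $S_0$ be the output of the first successful trial. Since $\lambda_1(Q_V)\ge\lambda^*$, its target satisfies $\tau-\alpha\ge(\lambda^*-\alpha)/2$. Hence $2\tau/(\tau-\alpha)\le4/\gamma$, and
\begin{equation}\label{warm.eq}
|S_0|\le96k\lceil7\ln(4/\gamma)\rceil,\qquad \lambda_1(Q_{S_0})-\alpha\ge(\lambda^*-\alpha)/4 .
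\end{equation}

We next bound $H(S_0)$. Each term of $h$ is a positive multiple of a product of one or two factors $(\lambda-\theta)^{-1}$ with $\theta\le\alpha$. So on $\Lambda$, the function $h$ is decreasing and $(\lambda-\alpha)^2h(\lambda)$ is non-decreasing. If $S^*$ attains~(\ref{prob.eq}), then~(\ref{warm.eq}) gives
\[
h(\lambda_1(Q_{S_0}))\le16\,h(\lambda^*)\le16\,h(\lambda_1(Q_{S^*}))\le16H^* .
\]
Since $D_{S^*}$ has rank at most $k$, interlacing gives $\lambda_{i+k}(Q_{S_0})\ge\lambda_{i+k}(L)\ge\lambda_i(Q_{S^*})$ for $i\le n-k$. Thus the $k$ smallest eigenvalues contribute at most $16kH^*$ to $H(S_0)$, and the rest contribute at most $H^*$. By Theorem~\ref{greedy.thm}, $\lceil k\ln(16k/\varepsilon)\rceil$ greedy steps from $S_0$ suffice.

There are at most $2+\log_2(\lambda_1(Q_V)/(\gamma\lambda^*))$ trials, each with at most $\lceil7\ln(4/\gamma)\rceil$ rounds. The greedy stage can stop as soon as no node lowers $H$, so it needs at most $n$ steps. This gives the operation count.
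\end{IEEEproof}

\subsection{Hardness of Leader Selection}
Unless $\mathrm P=\mathrm{NP}$, neither the extra leaders nor the minimum-phase assumption can be dropped from Theorem~\ref{bicrit.thm}.

\begin{theorem}\label{hard.thm}
Fix $m\ge3$ and any feasible rational gains.
\begin{enumerate}
\item[(a)] If the gains are minimum phase, then given a network and $k$, it is NP-hard to distinguish $H^*=\infty$ from $H^*<\infty$ with $\gamma\ge1/10$.
\item[(b)] If the gains are not minimum phase, it is NP-hard to decide whether a network has any stabilizing set.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(a) Vertex cover is NP-hard on connected $3$-regular graphs; see~\cite[Section~4]{LPSYZ19}. Since $\alpha>0$, there is a rational $w$ with $2w\le\alpha\le9w/4$. Give each edge weight $w$, and let all $\kappa_v=18w$.

If $S$ leaves an edge uncovered, the indicator vector of its endpoints shows that $\lambda_1(Q_S)\le2w\le\alpha$. If $S$ is a cover, apply $(y_u-y_v)^2\ge\frac56y_u^2-5y_v^2$ to each edge with $u\notin S$ and $v\in S$. This gives
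\[
y^TQ_Sy\ge\frac{5w}2\sum_{u\notin S}y_u^2+3w\sum_{v\in S}y_v^2 ,
\]
so $\lambda_1(Q_S)\ge5w/2\ge10\alpha/9$.

(b) Here $0<\alpha<\beta<\infty$. We reduce from 3SAT. Take a formula with $r$ clauses, each on three distinct variables, and let $V_0$ be its $3r$ literal occurrences. Let $W$ be the weighted adjacency matrix that joins occurrences in the same clause with weight $1$ and complementary occurrences with weight $\theta=1/(12r)$. Its row sums are at most $9/4$. Call $X\subseteq V_0$ \emph{good} if it meets every clause and contains no two joined nodes. A good set exists if and only if the formula is satisfiable. Put
\[
g=\beta-\alpha,\quad \eta=\frac{\theta\min(\alpha,g)}{50},\quad \zeta=\frac{\theta\eta}4,\quad
M=\Big(\alpha+\frac{3\eta}2\Big)I-\eta W,\quad \kappa_v=g-\frac{3\eta}2-2\zeta .
\]
Then $M$ is a Z-matrix with positive row sums, and the diagonal of $M+D_X$ equals $\beta-2\zeta$ on $X$.

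If $X$ misses a clause, the indicator vector of that clause shows that $M+D_X$ has an eigenvalue at most $\alpha-\eta/2\le\alpha-\zeta$. If $X$ contains joined nodes $u$ and $v$, the vector $e_u-e_v$ shows that it has an eigenvalue at least $\beta+2\zeta$.

Now let $X$ be good, and partition $M+D_X$ according to $X$. The block on $X$ is $(\beta-2\zeta)I$. On the complement, $W$ has row sums at most $5/4$, so that block has its spectrum in $[\alpha+\eta/4,\alpha+11\eta/4]$. The off-diagonal block has norm at most $9\eta/4$. In each of
\[
M+D_X-(\alpha+\zeta)I\qquad\text{and}\qquad(\beta-\zeta)I-M-D_X,
\]
one diagonal block is at least $\zeta I$ and the other is at least $(g/2)I$. Since $\zeta g/2\ge25\eta^2/4>(9\eta/4)^2$, both matrices are positive semidefinite. Thus the spectrum of $M+D_X$ lies in $[\alpha+\zeta,\beta-\zeta]$.

Apply Lemma~\ref{embed.lem} with $\nu=(\alpha+\beta)/2$. As $\zeta=\Theta(r^{-2})$, we can choose $J=O(r^4)$ so that $\sigma_v/\sqrt J\le\zeta/3$ and $\sigma_v/J\le\alpha/2$ for all $v$. If $S$ omits a pendant node, then $Q_S$ has a diagonal entry at most $\alpha/2$, so $S$ is not stabilizing. A set $P\cup X$ is stabilizing exactly when $X$ is good. These conclusions persist if every $Q_S$ changes by at most $\zeta/3$ in norm. We may therefore round the weights to rationals with $O(\log r)$ bits, and add light edges to make the graph connected. Since $\alpha$ and $\beta$ are fixed algebraic numbers, the construction takes polynomial time.
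\end{IEEEproof}

\section{A Numerical Example}\label{ex.sec}
The networks in the proof of Theorem~\ref{main.thm} need many leaders. Here we give a three-node network on which $f_5$ is defined and is neither non-decreasing nor submodular.

Take $(a_1,\dots,a_5)=(2,382,3,383,1)$. Then $\psi=(\omega^2-1)(\omega^2-2)$, $\Lambda=(1/96,1)$, and
\begin{equation}\label{ex.eq}
h(x/24)=\frac{12}x+\frac{12}{24-x}+\frac3{2x(4x-1)} .
\end{equation}
Consider the triangle with edge weights $w_{12}=9/24$ and $w_{13}=w_{23}=4/24$, and leader weights $(1,1,14)/24$. Write $\tilde Q_S=24Q_S$. For $X\subseteq\{1,2\}$ we have $24I-\tilde Q_{X+3}=\Gamma_X$, so $Q_V\prec I$. The leading principal minors of $4\tilde Q_{\{1\}}-I$ are $55,1509,1211$, and those of $\tilde Q_{\{3\}}-2I$ are $11,40,160$. Nodes $1$ and $2$ are symmetric, so every nonempty set is stabilizing.

For $S=\{3\}$, $\{1,3\}$, and $V$, the values of $\tr\tilde Q_S^{-1}$ are $157/308$, $663/1502$, and $233/598$. Their second difference is less than $0.017$. The contribution of the second term in~(\ref{ex.eq}) is given by~(\ref{traces.eq}). The contribution of the last term is positive, decreases as $S$ grows, and is at most $\frac3{14}\cdot\frac{157}{308}<0.11$ at $S=\{3\}$. Therefore
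\begin{align*}
H(\{1,3\})-H(\{3\})&>12(0.65-0.07)-0.11>0,\\
H(\{3\})-H(\{1,3\})-H(\{2,3\})+H(V)&<12(0.017-0.05)+0.11<0 .
\end{align*}
So the submodularity theorems of~\cite{MP19} do not extend to order five without a condition on the gains.

\section{Conclusion}\label{concl.sec}
We have shown that, for feasible gains of any order, coherence is monotone and has diminishing returns over the stabilizing sets of all undirected networks exactly when the gains are minimum phase. For such gains, whenever $k$ leaders can stabilize the system, their optimal coherence can be approached within a factor $1+\varepsilon$ at the cost of a factor $O(\log(2k/(\gamma\varepsilon)))$ in the number of leaders. For the remaining feasible rational gains, stabilization alone is NP-hard. We have not optimized the constants in Theorem~\ref{bicrit.thm}, and our results do not show that its logarithmic factor is necessary.

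\section{Appendix}
\subsection{Proof of Lemma~\ref{scalar.lem}}
Let $\psi_j(\omega)=\psi(\omega)/(\omega-\omega_j)$ and $r_j=(b_j\lambda-d_j)/\psi'(\omega_j)^2>0$. The polynomial $\omega^m-\lambda\varphi-\omega\psi/a_m$ has degree at most $m-2$, so interpolation at the $\omega_j$ gives
\begin{equation}\label{interp.eq}
\omega^m-\lambda\varphi=\frac{\omega\psi}{a_m}-\sum_jr_j\psi_j .
\end{equation}
Put $\Omega=-\ii\,d/dt$, $z_0=\psi(\Omega)\xi$, and $z_j=\psi_j(\Omega)\xi$. The polynomials $\psi,\psi_1,\dots,\psi_{m-1}$ form a basis of the polynomials of degree less than $m$. Hence $z$ is an invertible complex linear transformation of the state $(\xi,\dot\xi,\dots,\xi^{(m-1)})$. By~(\ref{split.eq}) and~(\ref{interp.eq}), the system $p_\lambda(d/dt)\xi=\mu$ becomes
\[
\dot z_0=-a_m\lambda z_0+\ii a_m\sum_jr_jz_j+\ii^{1-m}a_m\mu,\qquad \dot z_j=\ii\omega_jz_j+\ii z_0 .
\]
Let $F$ be its state matrix, and let
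\[
\Delta=\frac1{2\lambda}\diag\big(a_m,\,1/r_1,\dots,1/r_{m-1}\big)\succ0 .
\]
Then $F\Delta+\Delta F^*+a_m^2e_0e_0^T=0$. Indeed, the $(0,0)$ entry is $-a_m^2+a_m^2$, the $(0,j)$ entry is $\ii a_m/(2\lambda)-\ii a_m/(2\lambda)$, and the remaining block vanishes because the $\omega_j$ are real. The system is controllable, being similar to one in companion form. By Lyapunov's theorem, $F$ is Hurwitz and $\Delta$ is the steady-state covariance of $z$. Finally, interpolation gives
\[
c(\ii\omega)=\frac{\ii^{m-1}c_m}{a_m}\,\psi(\omega)+\sum_j\frac{c(\ii\omega_j)}{\psi'(\omega_j)}\,\psi_j(\omega).
\]
This expresses $c(d/dt)\xi$ in the uncorrelated coordinates $z_0,\dots,z_{m-1}$, and~(\ref{hc.eq}) follows.

\subsection{Proof of Lemma~\ref{embed.lem}}
Join $u,v\in V_0$ with weight $-M_{uv}$ whenever $M_{uv}<0$. Attach the pendant nodes as stated, and give each pendant node at $v$ the leader weight $\nu-\sigma_v/J$. The block of $Q_{P\cup X}$ on $V_0$ is then $M+D_X$, and the block on $P$ is $\nu I$. On the pendant nodes at $v$, choose an orthonormal basis that contains the normalized all-ones vector. That vector is coupled to $v$ with coefficient $-\sigma_v/\sqrt J$. The other basis vectors are eigenvectors with eigenvalue $\nu$.

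\subsection{Proof of Lemma~\ref{barrier.lem}}
\subsubsection{Reducing the weights of $T$}
Write $D=D_T$. We first construct a diagonal matrix $Y$, used only in the analysis, such that
\begin{equation}\label{Y.eq}
0\preceq Y\preceq D,\qquad Y\preceq N+I,\qquad N+Y\succeq I/3 .
\end{equation}
Let $Z=N+D\succeq I$ and $E=DZ^{-1}(Z+I)^{-1}D$. The matrix $E$ is symmetric, and it is entrywise non-negative by (Z1). By (Z2), there is a positive vector $z$ with $Nz\ge0$. Define the diagonal matrix $Y\succeq0$ by $Yz=Ez$. The Z-matrix $Y-E$ annihilates $z$, so $Y\succeq E$ by (Z2).

For the upper bounds, let
\[
\Theta=D-D(Z+I)^{-1}D=(N+I)-(N+I)(Z+I)^{-1}(N+I).
\]
By (Z1), $\Theta-Y$ is a Z-matrix. Since $\Theta-E=D-DZ^{-1}D=DZ^{-1}N$, we have $(\Theta-Y)z=DZ^{-1}Nz\ge0$. Hence $Y\preceq\Theta$ by (Z2). The two expressions for $\Theta$ show that $\Theta\preceq D$ and $\Theta\preceq N+I$.

For the lower bound, write a vector $f$ as $f_1+f_2$, where $f_1=Z^{-1}Nf$ and $f_2=Z^{-1}Df$. Since $0\preceq N\preceq Z$ and $Z\succeq I$,
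\[
f^TNf\ge f^TNZ^{-1}Nf=f_1^TZf_1\ge\|f_1\|^2,\qquad
f^TEf=f_2^TZ(Z+I)^{-1}f_2\ge\tfrac12\|f_2\|^2 .
\]
Thus $\|f\|^2\le3\big(\|f_1\|^2+\frac12\|f_2\|^2\big)\le3f^T(N+Y)f$, which proves~(\ref{Y.eq}).

\subsubsection{The procedure}
Let the columns of $U$ be orthonormal eigenvectors for the eigenvalues of $N$ below $1$, and let $\Pi=UU^T$. There are at most $k$ columns, because $N+D\succeq I$ and $D$ has rank at most $k$. If there are none, return $X=\emptyset$.

Otherwise, we maintain a set $X$ and a number $t$ such that
\begin{equation}\label{inv.eq}
M=N+D_X-t\Pi\succ0,\qquad \tr(\Pi M^{-1})\le12k .
\end{equation}
This holds for $X=\emptyset$ and $t=-1/12$. Repeat the following step $96k$ times. Increase $t$ by $\delta=1/(384k)$. If the trace now exceeds $12k$, add to $X$ the unused candidate that lowers it the most. Report failure if~(\ref{inv.eq}) is violated initially or at the end of a step.

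At termination $t=1/6$, so $N+D_X\succeq\Pi/6$. Also $N+D_X\succeq N\succeq I-\Pi$. Together these give $7(N+D_X)\succeq I$. It remains to show that no step fails when $T$ exists.

\subsubsection{Proof that each step restores the invariant}
Let $G_0$ and $G$ be the values of $U^TM^{-1}U$ just before and just after $t$ increases. Since $\delta\|G_0\|\le1/32$, the matrix $M$ remains positive definite, and the Woodbury identity gives $G=G_0(I-\delta G_0)^{-1}$. In particular $G-G_0=\delta GG_0\preceq\delta G^2$. Therefore
\begin{equation}\label{shift.eq}
\tr G\le\frac{384k}{31},\qquad \tr G\le12k+\delta\tr G^2 .
\end{equation}
Suppose that $\tr G>12k$. Then $\tr G^2\ge(\tr G)^2/k\ge12\tr G$. Let $R=M^{-1}$, taken after the increase. By the Sherman--Morrison formula, adding $v$ lowers the trace by
\begin{equation}\label{gain.eq}
\frac{(R\Pi R)_{vv}}{1/\kappa_v+R_{vv}} .
\end{equation}
We sum the numerators and the denominators over $v\in T\setminus X$ with weights $Y_{vv}$.

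For the numerators, let $Y'$ be $Y$ with its entries on $X$ set to zero. By~(\ref{Y.eq}), $Y'+D_X\succeq Y$, so $Y'+M\succeq I/3-t\Pi\succeq\Pi/6$. Taking the trace against $R\Pi R\succeq0$ shows that their weighted sum is
\[
\tr(Y'R\Pi R)\ge\tfrac16\tr G^2-\tr G\ge\tfrac1{12}\tr G^2>0 .
\]

The weighted sum of the denominators is at most $k+\tr(YR)$. Let $M_1=N+D_X+\Pi=M+(1+t)\Pi$. Then $Y\preceq N+I\preceq2(N+\Pi)\preceq2M_1$. As $Y$ has rank at most $k$, this gives $\tr(YM_1^{-1})\le2k$. Since $R\succeq M_1^{-1}$, it also gives
\[
\tr\big(Y(R-M_1^{-1})\big)\le2\tr(M_1R-I)=2(1+t)\tr G\le\tfrac73\tr G .
\]
By~(\ref{shift.eq}), the weighted sum of the denominators is at most $3k+896k/31<32k$.

Hence some $v\in T\setminus X$ makes~(\ref{gain.eq}) at least $\tr G^2/(384k)=\delta\tr G^2$. The best candidate does at least as well, and by~(\ref{shift.eq}), adding it restores~(\ref{inv.eq}).

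\end{document}
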